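# Asymptotically Optimal Scale-Free Bandits via Dirichlet Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the learner knows only an upper bound $\kappa$ on the kurtosis of the rewards. Lattimore (2017) showed that logarithmic regret is possible on this class without any knowledge of scale. He asked whether the Burnetas–Katehakis lower bound can be attained, whether this can be done efficiently, and whether Thompson sampling extends to the class. We answer the three questions with one anytime policy, `DCS`, a non-parametric Thompson sampling rule that is invariant under shifts and positive rescalings of the rewards. First, its regret matches the lower bound on every instance, in expectation and almost surely. Second, its index is computed in linear time, by solving two quartic equations. Third, we give a four-variable formula for the optimal constant and determine its limits for small and large gaps. The optimality result holds for every class defined by a bound on a ratio of two centred $L^p$ norms, including classes with infinite variance. The main tool is a lower bound on Dirichlet probabilities that follows from Saint-Raymond's volume-product inequality.

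## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses one of $K$ arms and receives a reward drawn from that arm's law. The laws $P_1,\dots,P_K$ are unknown members of a known class $\mathcal L$. Write $m(P)$ for the mean of $P$, and let $m^*=\max_j m(P_j)$ and $\Delta_i=m^*-m(P_i)$. If $N_i(T)$ counts the pulls of arm $i$ in the first $T$ rounds, the pseudo-regret is $R(T)=\sum_i\Delta_iN_i(T)$.

The best achievable regret is governed by
$$\mathrm{KL}_{\inf}(P,m)=\inf\{\mathrm{KL}(P,Q):Q\in\mathcal L,\ m(Q)>m\}.$$
Suppose a policy has expected regret $o(T^\alpha)$ for every $\alpha>0$ on every instance. Then (Lai and Robbins, 1985; Burnetas and Katehakis, 1996)
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ \ge\ \sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{KL}_{\inf}(P_i,m^*)}.\tag{1}$$

Efficient policies attain (1) on several non-parametric classes. These classes fix a unit of measurement, through a known support or a known moment bound. The unit cannot simply be dropped: on the class of all bounded laws, $\mathrm{KL}_{\inf}$ vanishes and logarithmic regret is impossible (Hadiji and Stoltz, 2023).

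Lattimore (2017) found a non-parametric assumption that involves no unit, namely a bound $\kappa$ on the kurtosis. His median-of-means policy pulls a suboptimal arm of variance $\sigma_i^2$ at most $\mathcal O((\kappa+\sigma_i^2/\Delta_i^2)\log T)$ times in expectation. The constant produced by the proof is in the thousands. The last section of that paper asks whether (1) is achievable on this class, and notes that an efficient algorithm would be a challenge even then. It also raises the explicit form of the bound and the possibility of a non-parametric Thompson sampling rule.

Three features of the class obstruct the usual arguments. It is not convex, so computing $\mathrm{KL}_{\inf}$ is a non-convex problem. It is not compact, and the most confusing alternatives may send a fixed amount of mass to infinity. Finally, $m\mapsto\mathrm{KL}_{\inf}(P,m)$ can be flat, whereas standard analyses use its strict growth to show that an unlucky optimal arm recovers. This leaves the following question.

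> Can a computationally simple policy, given only a bound on the kurtosis, attain the exact constant in (1)?

We show that it can. Our policy, Dirichlet Completion Sampling (`DCS`), gives random weights to the rewards of an arm and keeps one weight free. It places the free weight so as to maximize the mean, subject to a slightly relaxed kurtosis bound. It never evaluates $\mathrm{KL}_{\inf}$.

**Contributions.** Fix $\kappa>1$.

- *Optimal regret.* On every instance and for every suboptimal arm, $N_i(T)/\log T\to1/\mathrm{KL}_{\inf}(P_i,m^*)$, almost surely and in expectation. This holds for all the norm-ratio classes of Section 2 (Theorem 5.1).
- *Computation.* Under a kurtosis bound, the index of an arm with $n$ rewards takes $\mathcal O(n)$ arithmetic operations and two quartic equations (Proposition 4.1).
- *The optimal constant.* We give a finite-dimensional formula for $\mathrm{KL}_{\inf}$ and its limits for small and large gaps (Theorem 6.1).
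- *Need for the relaxation.* Without it, the same rule has at least twice the optimal regret on a two-armed instance (Proposition 3.1).

| Algorithm | Reward class | Needs no scale | Regret |
|---|---|---|---|
| Honda and Takemura (2014); Cowan et al. (2018) | Gaussian | ✓ | attains (1) |
| `NPTS` (Riou and Honda, 2020) | known support | × | attains (1) |
| Agrawal et al. (2021) | known raw moment bound | × | attains (1) |
| `MED` (Baudry et al., 2023) | known centred moment bound | × | attains (1) |
| Ashutosh et al. (2021) | light-tailed | ✓ | super-logarithmic |
| Lattimore (2017) | kurtosis $\le\kappa$ | ✓ | logarithmic, loose constant |
| **`DCS` (this paper)** | kurtosis, or another norm ratio, $\le\kappa$ | ✓ | attains (1) |

*Table 1: Comparison with earlier policies.*

**Organization.** Section 2 sets up the class and the main tool. Section 3 shows why the most direct rule fails, and Section 4 presents `DCS`. Section 5 analyzes its regret and Section 6 studies the optimal constant. Appendix A discusses related work, and Appendix B contains the full proofs.

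## 2 Preliminaries

We write $Pf=\int f\,dP$, and $Q\ge W$ when $Q-W$ is a non-negative measure. A law is *degenerate* if it is a point mass. We use the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3). On a Polish space,
$$\mathrm{KL}(P,Q)=\sup_h\,(Ph-\log Qe^h)=\sup_h\,(Ph+1-Qe^h),\tag{2}$$
where $h$ ranges over bounded continuous functions.

**Bandit conventions.** The $s$-th pull of arm $i$ returns $X_{i,s}$. These variables are independent, and $X_{i,s}\sim P_i$. Arm $1$ is optimal, and other arms may be optimal too.

**The reward class.** Fix $1\le q<p<\infty$ and $\kappa>1$. For a law with a finite $p$-th moment, let $\sigma(P)=(P|x-m(P)|^q)^{1/q}$. Define
$$\mathcal H_\kappa=\{P:\ P|x-m(P)|^p\le\kappa\,\sigma(P)^p<\infty\}.$$
From now on $\mathcal L=\mathcal H_\kappa$. The class contains the point masses and is closed under affine maps. We call $(p,q)=(4,2)$ the *kurtosis case*. For $p<2$, the class contains laws of infinite variance.

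Let $\beta_\kappa$ be the supremum of $Q(\{x\})$ over all $x$ and all non-degenerate $Q\in\mathcal H_\kappa$. This number determines how much unseen mass can make the mean arbitrarily large.

**Lemma 2.1.**

1. We have $\beta_\kappa<1$. In the kurtosis case,
$$\beta_\kappa=\tfrac12\Big(1+\sqrt{\tfrac{\kappa-1}{\kappa+3}}\Big),$$
and $\beta_\kappa\delta_0+(1-\beta_\kappa)\delta_1$ has kurtosis exactly $\kappa$.
2. Let $P$ have a finite $p$-th moment, let $0<\beta<\beta_\kappa$ and let $m\in\mathbb R$. Then some $Q\in\mathcal H_\kappa$ satisfies $Q\ge\beta P$ and $m(Q)>m$. In particular, $\mathrm{KL}_{\inf}(P,m)\le\log(1/\beta_\kappa)$.

**A self-trimmed mean.** Given $x_1,\dots,x_n$, let $c$ be their lower median. Among the nested sets $\{s:|x_s-c|\le t\}$, $t\ge0$, take the largest whose empirical law lies in $\mathcal H_{2\kappa}$. One exists, because $t=0$ gives a point mass. Let $\tilde m_n$ be the average over this set.

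This estimator concentrates exponentially. We need the bound in a product form, which remains useful after the law of the data is tilted.

**Lemma 2.2.** Let $X_1,X_2,\dots$ be i.i.d. with law $P\in\mathcal H_\kappa$, and let $\epsilon>0$. There are finitely many bounded functions $u_j$ with $Pe^{u_j}<1$ such that, almost surely and for all $n$,
$$\mathbf 1\{|\tilde m_n-m(P)|\ge\epsilon\}\le\sum_j\prod_{s=1}^ne^{u_j(X_s)}.$$

**Dirichlet completions.** Let $E_0,\dots,E_n$ be independent standard exponential variables, and put $w_s=E_s/(E_0+\dots+E_n)$. The measure $W=\sum_{s=1}^nw_s\delta_{x_s}$ has mass $1-w_0$. A *completion* of $W$ is a law $Q\ge W$. Define
$$U_\kappa(W)=\sup\{m(Q):Q\in\mathcal H_\kappa,\ Q\ge W\},\qquad\sup\emptyset=-\infty.$$
We write $\mathbb P_w$ for probability over the weights, with the data held fixed. If $\mathcal H_\kappa$ is replaced by the laws on $[0,1]$, this supremum is exactly the non-parametric Thompson sampling index of Riou and Honda (2020).

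**Convex slices.** Although $\mathcal H_\kappa$ is not convex, it is a union of convex sets. Put
$$\psi_\kappa(z)=|z|^p-\kappa\Big(1+\tfrac pq(|z|^q-1)\Big),\qquad \mathcal M_\kappa=\{Q:\ m(Q)=0,\ Q\psi_\kappa\le0\}.$$
Since $1+\frac pq(v-1)\le v^{p/q}$ for $v\ge0$, we have $\mathcal M_\kappa\subset\mathcal H_\kappa$. Conversely, every non-degenerate $P\in\mathcal H_\kappa$ lies in $\mathcal M_\kappa$ once it is standardized to $m(P)=0$ and $\sigma(P)=1$.

The dual objects are
$$f_{a,b}(z)=1+az+b\psi_\kappa(z),\qquad\Lambda_\kappa=\{(a,b):b\ge0,\ f_{a,b}\ge0\text{ on }\mathbb R\}.$$
Evaluating at $z=\pm1$ shows that $\Lambda_\kappa\subset[-1,1]\times[0,1/(\kappa-1)]$. Our main tool is the following inequality, which holds for every data set.

**Lemma 2.3.** For all $z_1,\dots,z_n\in\mathbb R$ and $W=\sum_{s=1}^nw_s\delta_{z_s}$,
$$\frac1{\mathbb P_w(U_\kappa(W)\ge0)}\ \le\ \mathrm{vol}\Bigg(\bigcup_{(a,b)\in\Lambda_\kappa}\ \prod_{s=1}^n\big[0,f_{a,b}(z_s)\big]\Bigg).$$

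*Proof sketch.* The weights that admit a completion in $\mathcal M_\kappa$ form a convex set that is closed under decreasing coordinates. Saint-Raymond's inequality bounds the reciprocal of its probability by the volume of its polar. By duality, the polar lies in the union of boxes above. See Appendix B.2. ∎

## 3 A false start: completing under the exact bound

A natural policy gives each arm the index $\max\{\tilde m_n,U_\kappa(W)\}$, with fresh weights in every round. The trimmed mean covers the draws for which no completion exists. This *exact-bound rule* is not optimal.

**Proposition 3.1.** In the kurtosis case, let $P_1=\beta_\kappa\delta_0+(1-\beta_\kappa)\delta_1$ and $P_2=\delta_{(1-\beta_\kappa)/2}$. The exact-bound rule satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\log T}\ \ge\ \frac2{\mathrm{KL}_{\inf}(P_2,m^*)}.$$

*Proof sketch.* Arm $1$ starts with $n$ zeros with probability $\beta_\kappa^n$. Its index then stays at $0$ until $w_0\ge1-\beta_\kappa$, which takes about $\beta_\kappa^{-n}$ rounds. Each $n$ up to $\log T/\log(1/\beta_\kappa)$ therefore adds about one expected pull of arm $2$. These pulls come on top of those that (1) requires in a typical run. See Appendix B.5. ∎

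The probability of the bad start exactly cancels the time needed to escape from it. A vanishing relaxation of $\kappa$ is enough to break this balance.

## 4 Algorithm

Let $g:\mathbb N\to[0,\infty)$ satisfy
$$g(n)/\log n\to\infty\qquad\text{and}\qquad g(n)/n\to0.\tag{3}$$
For example, one may take $g(n)=\sqrt n$. Put $\kappa_n=\kappa+g(n)/n$.

> **Algorithm 1: `DCS` (Dirichlet Completion Sampling)**
>
> **Input:** $K$, the exponents $p,q$, the bound $\kappa$, the schedule $g$.
>
> **Initialization:** pull each arm once.
>
> **For** $t=K+1,K+2,\dots$:
>
> 1. For each arm $i$, with rewards $x_1,\dots,x_n$ so far, draw fresh weights $w_0,\dots,w_n$ and set
> $$\theta_i(t)=\max\Big\{\tilde m_n,\ U_{\kappa_n}\Big(\sum_{s=1}^nw_s\delta_{x_s}\Big)\Big\}.$$
> 2. Pull an arm with the largest $\theta_i(t)$, breaking ties by a fixed order.

The choice $g\equiv0$ gives the rule of Section 3. Both terms of the index commute with increasing affine maps. Hence applying one such map to all rewards leaves the sequence of chosen arms unchanged.

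The supremum defining $U_\kappa$ is over a non-convex set of measures. In the kurtosis case it has a closed form. Let $A_k(\mu)=\sum_{s=1}^nw_s(x_s-\mu)^k$, and define the following polynomials in $\mu$:
$$\begin{aligned}
F_1&=A_4+A_1^4/w_0^3-\kappa\,(A_2+A_1^2/w_0)^2,\\
F_2&=(1-\kappa w_0)A_4-\kappa A_2^2,\\
F_3&=(1-\kappa w_0)A_1^2-\kappa w_0^2A_2.
\end{aligned}$$

**Proposition 4.1.** Consider the kurtosis case.

1. If $w_0>1-\beta_\kappa$, then $U_\kappa(W)=+\infty$.
2. If $0<w_0<1-\beta_\kappa$, then $F_1$ and $F_2$ have degree four, and
$$U_\kappa(W)=\max\big(\{\mu:F_1(\mu)=0\}\cup\{\mu:F_2(\mu)=0,\ F_3(\mu)\le0\}\big),$$
where $\max\emptyset=-\infty$.

*Proof sketch.* For a given mean $\mu$ and variance, the fourth moment is smallest when the free mass sits on two points at equal distance from $\mu$. What remains is to minimize a quadratic on a half-line. See Appendix B.3. ∎

The remaining values of $w_0$ have probability zero. The coefficients of the polynomials depend on the data through four weighted power sums. If the rewards are kept sorted, $\tilde m_n$ takes one pass outward from the median. An index therefore costs $\mathcal O(n)$ arithmetic operations and two quartic equations.

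## 5 Almost Sure and Expected Regret

**Theorem 5.1.** Let $1\le q<p$ and $\kappa>1$, and let $g$ satisfy (3). Consider any instance in $\mathcal H_\kappa^K$ and any arm $i$ with $\Delta_i>0$. Then $0<\mathrm{KL}_{\inf}(P_i,m^*)<\infty$, and `DCS` has the following properties.

1. For every $r\in(0,\mathrm{KL}_{\inf}(P_i,m^*))$ there is a finite $C$, independent of $T$, such that for all $T\ge1$,
$$\mathbb E[N_i(T)]\le\frac{\log T}r+C.$$
2. Almost surely,
$$\lim_{T\to\infty}\frac{N_i(T)}{\log T}=\lim_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}=\frac1{\mathrm{KL}_{\inf}(P_i,m^*)}.$$

In particular, `DCS` attains (1) on every instance.

*Proof sketch.* Fix a threshold slightly below $m^*$. When arm $i$ is pulled, either its index exceeds the threshold (Term A) or all indices are at most the threshold (Term B).

For Term A, Lemma 5.2 below reduces the event to finitely many linear inequalities in the weights. Each has probability $\mathcal O(e^{-rn})$ on typical data.

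For Term B, Lemma 2.3 bounds the waiting time of arm $1$ by a sum of $\mathcal O(n^2)$ products of i.i.d. factors. If $b$ is bounded away from zero, the relaxation of $\kappa$ makes the expected product $\mathcal O(e^{-cg(n)})$. If $b$ is near zero, the product barely tilts the data, and Lemma 2.2 shows that the trimmed mean already clears the threshold. Thus Term B is bounded by a constant. The full proof is in Appendix B.4. ∎

The next lemma handles both the non-convexity and the non-compactness of the class.

**Lemma 5.2.** Let $P\in\mathcal H_\kappa$ and $m>m(P)$. Then $\mathrm{KL}_{\inf}(P,m)>0$. Moreover, for each $r<\mathrm{KL}_{\inf}(P,m)$ there are $\epsilon>0$ and finitely many bounded continuous functions $h_j$ such that:

- $Ph_j>r$ for every $j$;
- every $Q\in\mathcal H_{\kappa+\epsilon}$ with $m(Q)>m-\epsilon$ satisfies $Qe^{h_j}\le1$ for some $j$.

## 6 Characterization of the Optimal Constant

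We now describe the constant that `DCS` attains.

**Theorem 6.1.** Let $P\in\mathcal H_\kappa$ and $m>m(P)$.

1. We have
$$\mathrm{KL}_{\inf}(P,m)=\inf_{\mu>m,\ s>0}\ \sup_{(a,b)\in\Lambda_\kappa}\mathbb E_{X\sim P}\Big[\log f_{a,b}\Big(\frac{X-\mu}s\Big)\Big].$$
2. As $m\to\infty$, $\mathrm{KL}_{\inf}(P,m)\uparrow\log(1/\beta_\kappa)$. If $P$ is degenerate, equality holds for every $m>m(P)$.
3. In the kurtosis case, suppose $P$ has variance $\sigma^2>0$ and kurtosis strictly below $\kappa$. Then
$$\mathrm{KL}_{\inf}(P,m(P)+\Delta)=(1+o(1))\frac{\Delta^2}{2\sigma^2}\qquad\text{as }\Delta\downarrow0.$$

*Proof sketch.* Part 1 is convex duality on each slice. For part 2, alternatives whose means diverge must send mass at least $1-\beta_\kappa$ to infinity. For part 3, alternatives near $P$ have bounded fourth moments, so a small tilt is the cheapest way to move the mean. See Appendix B.6. ∎

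Thus an arm with a small gap and kurtosis below $\kappa$ costs about $(2\sigma^2/\Delta)\log T$. This is the cost for Gaussian rewards of known variance. An arm with a very large gap still needs $\log T/\log(1/\beta_\kappa)$ pulls, which is about $4.2\log T$ for $\kappa=3$.

## 7 Conclusion & Discussion

A bound on the kurtosis is enough to attain the Burnetas–Katehakis constant with an affine-invariant, linear-time index. This answers the questions of Lattimore (2017) on attainability and efficiency. It answers his question on Thompson sampling in the sense of Riou and Honda (2020): the index is a Dirichlet resampling of the data with an optimistic extra weight. We do not claim that it is the posterior mean sample of a fixed prior.

Knowledge of $\kappa$ cannot be removed, since $\log(1/\beta_\kappa)\to0$ as $\kappa\to\infty$. Two other limitations may be removable. The additive constant in Theorem 5.1 comes from compactness arguments and is not explicit. Also, we give a closed form for the index only in the kurtosis case.

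## Appendix A. Related Work

**Scale-free bandits.** Honda and Takemura (2014) and Cowan et al. (2018) attain (1) for Gaussian rewards of unknown variance. The former also show that natural priors can fail there, a phenomenon similar to Proposition 3.1. Lattimore (2017) introduced the kurtosis class. His lower bounds use a distant atom and a truncated tilt, and our Lemma 2.1 and Theorem 6.1 sharpen those two constructions.

A super-logarithmic schedule makes $n^ke^{-cg(n)}$ summable whatever the unknown $c>0$ is. This device is applied to the amount of exploration by Lattimore (2017), Ashutosh et al. (2021) and Gupta et al. (2026), where it results in super-logarithmic regret. We apply it to the moment constraint, where it leaves the leading term unchanged.

**Dirichlet sampling.** Riou and Honda (2020) put the extra weight on the known upper end of the support. Baudry et al. (2021) use data-dependent locations. The closest algorithm to ours is $h$-`NPTS` of Baudry et al. (2023), and the idea of placing the extra weight optimistically under a moment constraint is theirs. Their constraint bounds a moment by a known number, so it fixes the scale.

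Our regret decomposition follows Agrawal and Goyal (2017) and Kveton et al. (2019). Removing outliers until a moment test is passed is a form of filtering (Diakonikolas and Kane, 2023). We have not seen a volume-product inequality used to analyze Dirichlet sampling.

**Attaining the lower bound.** Dual formulas for $\mathrm{KL}_{\inf}$ on convex classes are due to Honda and Takemura (2010) and Agrawal et al. (2020). Theorem 6.1(1) applies the same type of duality to each slice. The preprint arXiv:2612.15875 characterizes the classes on which some policy attains (1), in terms of e-processes and finite-sample tests. That criterion may offer another route to the existence of an optimal policy on $\mathcal H_\kappa$. We do not use it, and we know of no earlier efficient optimal policy for this class.

## Appendix B. Deferred proofs

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$ or $T$. For non-degenerate $P$, write $\varrho(P)=P|x-m(P)|^p/\sigma(P)^p$.

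### B.1 Preliminary lemmas

**Lemma B.1.** Let $Q\in\mathcal H_\kappa$ be non-degenerate and let $\delta\in(0,1)$. There is a law $Q'\ge(1-\delta)Q$ with $\varrho(Q')<\kappa$ and $m(Q')>m(Q)$.

*Proof.* Mix into $Q$, with weight $\delta/2$, the uniform law on the two points $m(Q)\pm\sigma(Q)$. This preserves $m$ and $\sigma$, and changes $\varrho$ to $(1-\delta/2)\varrho(Q)+\delta/2<\kappa$. Next mix in $\delta_{m(Q)+1}$ with a positive weight of at most $\delta/2$. This raises the mean. By continuity, $\varrho$ stays below $\kappa$ if the weight is small enough. ∎

**Proof of Lemma 2.1.** *Part 1.* Let $Z$ have a standardized law in $\mathcal H_\kappa$, with an atom of mass $\beta$ at $z_0$. Put $d=\|Z-z_0\|_q>0$. Then $|z_0|\le d$, and so $1=\|Z\|_q\le2d$. By Hölder's inequality,
$$d\le\|Z-z_0\|_p\,(1-\beta)^{1/q-1/p}\le(2\kappa^{1/p}+1)\,d\,(1-\beta)^{1/q-1/p}.$$
Hence $\beta$ is bounded away from $1$.

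In the kurtosis case, suppose $\beta\ge1/2$. Cauchy–Schwarz on $\{Z\ne z_0\}$ gives $\beta^2z_0^2\le(1-\beta)(1-\beta z_0^2)$. Equivalently, $z_0^2\le(1-\beta)/\beta\le1$. A second application gives
$$\mathbb EZ^4\ge\beta z_0^4+\frac{(1-\beta z_0^2)^2}{1-\beta}=1+\frac{\beta(1-z_0^2)^2}{1-\beta}\ge\frac1{\beta(1-\beta)}-3.$$
The right side is the kurtosis of $\beta\delta_0+(1-\beta)\delta_1$. It increases on $[1/2,1)$ and equals $\kappa$ at the stated value of $\beta_\kappa$.

*Part 2.* Take a non-degenerate law in $\mathcal H_\kappa$ with an atom of mass greater than $\beta$. After a translation and possibly a reflection, the atom is at $0$ and the mean is non-negative. Lemma B.1 then gives a law $Q'=\beta\delta_0+(1-\beta)V$ with $\varrho(Q')<\kappa$ and $m(Q')>0$.

Let $V_L$ be the image of $V$ under $x\mapsto Lx$, and put $Q_L=\beta P+(1-\beta)V_L$. If $X\sim Q_L$, then under the natural coupling $X/L$ converges in $p$-th mean to a variable of law $Q'$ as $L\to\infty$. Thus $\varrho(Q_L)\to\varrho(Q')<\kappa$ and $m(Q_L)\to\infty$. Finally, $Q_L\ge\beta P$ gives $\mathrm{KL}(P,Q_L)\le\log(1/\beta)$. ∎

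We regard laws on $\mathbb R$ as laws on $\overline{\mathbb R}=[-\infty,\infty]$. Under weak convergence, the laws on $\overline{\mathbb R}$ form a compact metrizable space.

**Lemma B.2 (Weak limits).** Let $\kappa'_k\to\kappa$, let $Q_k\in\mathcal H_{\kappa'_k}$, and suppose $Q_k\to Q$ weakly on $\overline{\mathbb R}$. If $Q(\mathbb R)>\beta_\kappa$, then $Q\in\mathcal H_\kappa$, $m(Q_k)\to m(Q)$, and $\sup_kQ_k|x|^p<\infty$.

*Proof.* Put $\mu_k=m(Q_k)$ and $s_k=\sigma(Q_k)$. Suppose that $s_k\to\infty$ along a subsequence. Let $Z_k=(X_k-\mu_k)/s_k$, where $X_k\sim Q_k$. These variables have bounded $p$-th moments. Along a further subsequence, $Z_k\to Z$ in law and $-\mu_k/s_k\to z_0\in\overline{\mathbb R}$.

Uniform integrability gives $\mathbb EZ=0$ and $\mathbb E|Z|^q=1$. Fatou's lemma gives $\mathbb E|Z|^p\le\kappa$. For fixed $B$ and large $k$, the event $|X_k|<B$ forces $Z_k$ into any given closed neighbourhood of $z_0$. The portmanteau theorem therefore yields
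$$Q((-B,B))\le\mathbb P(Z=z_0)\le\beta_\kappa.$$
Letting $B\to\infty$ contradicts the assumption on $Q(\mathbb R)$.

So $(s_k)$ is bounded. Then $(\mu_k)$ is bounded too, since otherwise Markov's inequality would give $Q(\mathbb R)=0$. Hence the $p$-th moments of $Q_k$ are bounded, and $Q(\mathbb R)=1$. Uniform integrability gives $\mu_k\to m(Q)$ and $s_k\to\sigma(Q)$. Fatou's lemma then gives $Q\in\mathcal H_\kappa$. ∎

**Proof of Lemma 2.2.** If $P$ is degenerate, then $\tilde m_n=m(P)$ almost surely. Assume that it is not. The estimator is a function $\tilde m(V)$ of the empirical law $V$. We claim that $\tilde m(V_k)\to m(P)$ for any empirical laws $V_k$ that converge weakly to $P$.

The medians $c_k$ of $V_k$ are bounded. Passing to subsequences, we may assume that $c_k\to c_\infty$. Let $P^t$ be $P$ conditioned on $[c_\infty-t,c_\infty+t]$. By dominated convergence, $P^t$ is non-degenerate and $\varrho(P^t)<2\kappa$ for all large $t$.

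Fix such a $t$ for which $P$ has no atom at $c_\infty\pm t$. The laws $V_k$ conditioned on $[c_k-t,c_k+t]$ converge to $P^t$ and have uniformly bounded supports. They therefore lie in $\mathcal H_{2\kappa}$ for large $k$, and then the estimator retains every point within distance $t$ of $c_k$.

Since $t$ can be arbitrarily large, the discarded mass tends to zero. So the retained laws lie in $\mathcal H_{2\kappa}$ and converge to $P$. Lemma B.2, with $2\kappa$ in place of $\kappa$, proves the claim.

It follows that $|\tilde m(V)-m(P)|<\epsilon$ for all empirical laws $V$ in some weak neighbourhood of $P$. This neighbourhood contains a set $\{V:Vu_j<0\text{ for all }j\}$, for finitely many bounded continuous $u_j$ with $Pu_j<0$. Multiplying each $u_j$ by a small positive number ensures $Pe^{u_j}<1$. If $|\tilde m_n-m(P)|\ge\epsilon$, then $\sum_su_j(X_s)\ge0$ for some $j$, which gives the stated bound. ∎

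**Proof of Lemma 5.2.** Let $\mathcal A_\epsilon$ be the closure of $\{Q\in\mathcal H_{\kappa+\epsilon}:m(Q)>m-\epsilon\}$ among laws on $\overline{\mathbb R}$. These sets are compact and nested. Let $\mathcal A_0=\bigcap_{\epsilon>0}\mathcal A_\epsilon$. By Lemma B.2, each $Q\in\mathcal A_0$ falls into one of two cases.

- $Q(\mathbb R)\le\beta_\kappa$. Then $\mathrm{KL}(P,Q)\ge\log(1/\beta_\kappa)\ge\mathrm{KL}_{\inf}(P,m)$, by Lemma 2.1.
- $Q\in\mathcal H_\kappa$ and $m(Q)\ge m$. If $Q$ is degenerate, then $\mathrm{KL}(P,Q)=\infty$. Otherwise Lemma B.1 gives $\mathrm{KL}_{\inf}(P,m)\le\mathrm{KL}(P,Q)-\log(1-\delta)$ for every $\delta\in(0,1)$.

In both cases, $\mathrm{KL}(P,Q)\ge\mathrm{KL}_{\inf}(P,m)$ and $Q\ne P$. By (2), $\mathrm{KL}(P,\cdot)$ is lower semicontinuous, so it has a positive minimum on $\mathcal A_0$. This set contains every $Q\in\mathcal H_\kappa$ with $m(Q)>m$. Hence $\mathrm{KL}_{\inf}(P,m)>0$.

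For each $Q\in\mathcal A_0$, formula (2) gives a continuous $h$ on $\overline{\mathbb R}$ with $Ph-\log Qe^h>r$. After adding a constant to $h$, we have $Ph>r$ and $Qe^h<1$. Finitely many of the open sets $\{Q':Q'e^h<1\}$ cover $\mathcal A_0$. By compactness, the same sets cover $\mathcal A_\epsilon$ for some $\epsilon>0$. ∎

### B.2 The volume bound

We use the following theorem of Saint-Raymond (1981). If a convex body $B\subset\mathbb R^n$ is symmetric about every coordinate hyperplane, then $B$ and its polar satisfy $\mathrm{vol}(B)\,\mathrm{vol}(B^\circ)\ge4^n/n!$.

Restricting to the positive orthant gives the form we need. Let $D\subset\mathbb R_+^n$ be bounded and convex, with non-empty interior. Suppose that $w\in D$ and $0\le w'\le w$ imply $w'\in D$. Then
$$\mathrm{vol}(D)\,\mathrm{vol}(D^*)\ge\frac1{n!},\qquad D^*=\{y\in\mathbb R_+^n:\langle y,w\rangle\le1\text{ for all }w\in D\}.\tag{4}$$
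The set $D$ need not be closed, since taking its closure changes neither volume.

**Lemma B.3.** Let $u:\mathbb R\to[0,\infty)$ be bounded and measurable, with $Qu\le1$ for all $Q\in\mathcal M_\kappa$. Then $u\le f_{a,b}$ for some $(a,b)\in\Lambda_\kappa$.

*Proof.* Let $v(x,y)$ be the supremum of $Qu$ over finitely supported laws with $m(Q)=x$ and $Q\psi_\kappa\le y$. This function is concave, bounded above, and non-decreasing in $y$. Since $\psi_\kappa(\pm1)=1-\kappa<0$, the laws on $\{-1,1\}$ show that $v$ is finite near the origin. It therefore has a supergradient $(a,b)$ there, with $b\ge0$. Taking $Q=\delta_z$ gives
$$0\le u(z)\le v(z,\psi_\kappa(z))\le v(0,0)+az+b\psi_\kappa(z)\le f_{a,b}(z).\qquad∎$$

**Proof of Lemma 2.3.** Let
$$D=\Big\{w\in\mathbb R_+^n:\ \sum_{s=1}^nw_s\delta_{z_s}\le Q\text{ for some }Q\in\mathcal M_\kappa\Big\}.$$
This set is convex and closed under decreasing coordinates. It lies in the simplex $\{w\ge0:\sum_sw_s\le1\}$. It contains every sufficiently small $w\ge0$, because the remaining mass can be placed on $\pm1$.

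The vector $(w_1,\dots,w_n)$ has constant density $n!$ on the simplex, and $w\in D$ implies $U_\kappa(W)\ge0$. So (4) gives
$$\mathbb P_w(U_\kappa(W)\ge0)\ge n!\,\mathrm{vol}(D)\ge1/\mathrm{vol}(D^*).$$

Let $y\in D^*$. Define $u(z)=\max\{y_s:z_s=z\}$ at the data points and $u=0$ elsewhere. Given $Q\in\mathcal M_\kappa$, assign the weight $Q(\{z\})$ to one maximizing index for each distinct data point $z$, and zero to the other indices. This defines a vector $w\in D$, so $Qu=\langle y,w\rangle\le1$. By Lemma B.3, there is $(a,b)\in\Lambda_\kappa$ with $y_s\le f_{a,b}(z_s)$ for all $s$. Thus $D^*$ lies in the stated union of boxes. ∎

### B.3 Computing the index

**Proof of Proposition 4.1.** Part 1 is Lemma 2.1(2), with $P=W/(1-w_0)$ and $\beta=1-w_0$.

For part 2, call $\mu$ *feasible* if some completion in $\mathcal H_\kappa$ has mean $\mu$. A completion has the form $W+w_0V$ for a law $V$. Its mean is $\mu$ exactly when $V(x-\mu)=-A_1/w_0$.

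Put $d^2=V(x-\mu)^2$. Jensen's inequality gives $d\ge|A_1|/w_0$ and $V(x-\mu)^4\ge d^4$. Conversely, for each $d\ge|A_1|/w_0$, some law on $\{\mu-d,\mu+d\}$ has the required mean, and it attains the second bound. With $y=w_0d^2$ and $y_0=A_1^2/w_0$, we conclude that $\mu$ is feasible if and only if
$$G(y):=A_4+y^2/w_0-\kappa(A_2+y)^2\le0\quad\text{for some }y\ge y_0.$$
(The same two-point reduction applies to general $p,q$, and shows that $U_\kappa$ is measurable.)

Since $\beta_\kappa>1/2$,
$$(\kappa+1)w_0<(\kappa+1)(1-\beta_\kappa)=1+(1-\beta_\kappa)(1/\beta_\kappa-2)<1.$$
So $G$ is a strictly convex quadratic, minimized at $y^*=\kappa w_0A_2/(1-\kappa w_0)$. Direct substitution gives $G(y_0)=F_1$ and $(1-\kappa w_0)G(y^*)=F_2$. Also, $y_0-y^*$ has the sign of $F_3$. The feasible set is therefore
$$\{F_1\le0\}\cup\{F_2\le0,\ F_3\le0\}.$$

The leading coefficients of $F_1$, $F_2$ and $F_3$ are, respectively,
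$$\Big(\frac{1-w_0}{w_0}\Big)^2\Big(\frac1{w_0(1-w_0)}-3-\kappa\Big)>0,\qquad(1-w_0)(1-\kappa)<0,\qquad(1-w_0)\big(1-(\kappa+1)w_0\big)>0.$$
Hence the feasible set is compact. It contains every root listed in the proposition. Suppose it is non-empty, and let $\mu$ be its maximum.

- If $F_1(\mu)\le0$, then maximality forces $F_1(\mu)=0$.
- Otherwise $F_2(\mu)\le0$ and $F_3(\mu)\le0$. If $F_3(\mu)$ were zero, then $y_0=y^*$, and $F_2(\mu)=(1-\kappa w_0)F_1(\mu)$ would be positive. So $F_3(\mu)<0$, and maximality forces $F_2(\mu)=0$.

In both cases $\mu$ is one of the listed roots. ∎

### B.4 Regret analysis

Until the proof of Theorem 5.1, we assume only that $g\ge0$ and $g(n)=o(n)$. This includes the exact-bound rule.

Fix a suboptimal arm $i$ and $r\in(0,\mathrm{KL}_{\inf}(P_i,m^*))$. Take $\epsilon$ and $(h_j)$ from Lemma 5.2 for the pair $(P_i,m^*)$. Decrease $\epsilon$ if necessary so that $\epsilon<\Delta_i/2$, and put $x=m^*-\epsilon$. Let $\pi_{k,n}$ be the $\mathbb P_w$-probability that the index built from the first $n$ rewards of arm $k$ exceeds $x$.

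**Decomposition.** Generate the weights in advance, with an independent stream for each arm and each sample size. Call a round *open* if all arms other than arm $1$ have index at most $x$. In each round, draw the indices of those arms first. Let arm $1$ use a separate family of streams in open rounds. This does not change the law of the policy.

Define two waiting times.

- $\tau_n$ is the position of the first index above $x$ in the stream of arm $i$ at sample size $n$.
- $G_n$ is the number of indices that precede the first one above $x$ in the open-round stream of arm $1$ at sample size $n$.

Given the rewards, $\tau_n$ and $G_n+1$ are geometric, with parameters $\pi_{i,n}$ and $\pi_{1,n}$.

Arm $i$ is pulled at most once at each sample size $n$. If that pull occurs by round $T$ with index above $x$, then $\tau_n\le T$. If arm $i$ is pulled with index at most $x$, then the round is open and the index of arm $1$ is at most $x$. In an open round, an index above $x$ causes arm $1$ to be pulled. Therefore
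$$N_i(T)\le1+\underbrace{\sum_{n\ge1}\mathbf 1\{\tau_n\le T\}}_{\text{Term A}}+\underbrace{\sum_{n\ge1}\min\{G_n,T\}}_{\text{Term B}}.\tag{5}$$

**Lemma B.4 (Term A).** For all $n\ge1$ and all real $t\ge1$,
$$\mathbb P(\tau_n\le t)\le Ce^{-cn}+\min\{1,Cte^{-rn}\}.$$

*Proof.* By enlarging $C$, we may assume that $n$ is large enough that $\kappa_n\le\kappa+\epsilon$. Suppose $U_{\kappa_n}(W)>x$. By Lemma 5.2, some completion $Q$ satisfies $Qe^{h_j}\le1$ for some $j$.

For this $j$, put $y_0=e^{\inf h_j}$ and $y_s=e^{h_j(X_{i,s})}$ for $s\ge1$. Then $\sum_{s=0}^nw_sy_s\le1$, which is the same as $\sum_{s=0}^nE_s(y_s-1)\le0$. By Markov's inequality, this event has $\mathbb P_w$-probability at most
$$\prod_{s=0}^n\mathbb E\big[e^{-E_s(y_s-1)}\big]=\prod_{s=0}^n\frac1{y_s}.$$
A union bound over $j$ gives
$$\pi_{i,n}\le\mathbf 1\{\tilde m_n>x\}+C\sum_j\exp\Big(-\sum_{s=1}^nh_j(X_{i,s})\Big).$$

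Each $h_j$ is bounded and $P_ih_j>r$. Also $x>m(P_i)+\epsilon$. By Hoeffding's inequality and Lemma 2.2, we have $\pi_{i,n}\le Ce^{-rn}$ outside an event of probability at most $Ce^{-cn}$. Finally, given the rewards, the event $\tau_n\le t$ has probability at most $\min\{1,t\pi_{i,n}\}$. ∎

**Lemma B.5 (Term B).** For all $n\ge1$,
$$\mathbb P(G_n>0)\le Ce^{-cn}\qquad\text{and}\qquad\mathbb E[G_n]\le Cn^2e^{-cg(n)}.$$

*Proof.* Let $\mathcal E_n$ be the event that the trimmed mean of the first $n$ rewards of arm $1$ is at most $x$. Outside $\mathcal E_n$ we have $\pi_{1,n}=1$ and $G_n=0$. Lemma 2.2 gives the first bound. If $P_1$ is degenerate, then $\mathcal E_n$ is null and the second bound is trivial.

Otherwise, put $Z_s=(X_{1,s}-m^*)/\sigma(P_1)$ and let $P$ be the law of $Z_s$. Express the functions $u_j$ of Lemma 2.2 in these units. We have
$$\mathbb E[G_n]\le\mathbb E[\mathbf 1_{\mathcal E_n}/\pi_{1,n}].$$
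In the rest of the proof, $f_{a,b}$ is built from $\psi_{\kappa_n}$.

*Step 1: a finite sum of products.* The sequence $(\kappa_n)$ is bounded. So there is a function $\Phi(z)=C_0(1+|z|^p)$ with $|z|+|\psi_{\kappa_n}(z)|\le\Phi(z)$ for all $n$ and $z$. Note that $P\Phi<\infty$.

Choose a $1/n$-net $\mathcal N_n\subset\Lambda_{\kappa_n}$ in the maximum norm, with $|\mathcal N_n|\le Cn^2$. For each $(a',b')\in\Lambda_{\kappa_n}$, some $(a,b)\in\mathcal N_n$ satisfies
$$f_{a',b'}\le\bar f_{a,b}:=f_{a,b}+\Phi/n.$$
The standardized threshold is negative, so Lemma 2.3 gives
$$\frac1{\pi_{1,n}}\le\sum_{(a,b)\in\mathcal N_n}\ \prod_{s=1}^n\bar f_{a,b}(Z_s).\tag{6}$$

*Step 2: the effect of the relaxation.* We have $m(P)=0$ and $P\psi_{\kappa_n}=P|z|^p-\kappa_n\le-g(n)/n$. By independence,
$$\mathbb E\Big[\prod_{s=1}^n\bar f_{a,b}(Z_s)\Big]\le\Big(1+\frac{P\Phi-b\,g(n)}n\Big)^n\le e^{P\Phi}\,e^{-b\,g(n)}.\tag{7}$$
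In particular, $\mathbb E[G_n]$ is finite for each $n$, and it suffices to consider large $n$.

*Step 3: small $b$.* Let $(a,b)\in\Lambda_{\kappa_n}$. For every $B>0$, the inequalities $f_{a,b}(\pm B)\ge0$ give $|a|\le(1+b\Phi(B))/B$. Hence $a\to0$ as $b\to0$, uniformly in $n$. Moreover,
$$P\big[\bar f_{a,b}\,e^{u_j}\big]\le Pe^{u_j}+\big(\max\{|a|,b\}+1/n\big)\,e^{\sup u_j}\,P\Phi.$$
Since $Pe^{u_j}<1$, there are $b_0,c>0$ such that the right side is at most $e^{-c}$ for all $j$, whenever $b\le b_0$ and $n$ is large. For such $b$ and $n$, Lemma 2.2 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_n}\prod_{s=1}^n\bar f_{a,b}(Z_s)\Big]\le\sum_j\big(P[\bar f_{a,b}\,e^{u_j}]\big)^n\le Ce^{-cn}.\tag{8}$$

Multiply (6) by $\mathbf 1_{\mathcal E_n}$ and take expectations. Use (7) when $b>b_0$ and (8) when $b\le b_0$. This yields
$$\mathbb E[G_n]\le Cn^2\big(e^{-b_0g(n)}+e^{-cn}\big).$$
Since $g(n)=o(n)$, the second bound follows. ∎

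For the lower bound we use an almost-sure form of the change-of-measure argument of Lai and Robbins (1985).

**Lemma B.6.** Suppose that on every instance in $\mathcal H_\kappa^K$, a policy pulls each suboptimal arm $\mathcal O(\log^3T)$ times in expectation. Then on every instance, each suboptimal arm $i$ satisfies
$$\liminf_{T\to\infty}\frac{N_i(T)}{\log T}\ge\frac1{\mathrm{KL}_{\inf}(P_i,m^*)}\quad\text{almost surely.}$$

*Proof.* Take $Q\in\mathcal H_\kappa$ with $m(Q)>m^*$ and $d=\mathrm{KL}(P_i,Q)<\infty$. Let $\mathbb P'$ denote probability on the instance in which $Q$ replaces $P_i$. Put $L_n=\sum_{s\le n}\log\frac{dP_i}{dQ}(X_{i,s})$. For $\delta\in(0,1/2)$, define $n_T=(1-2\delta)(\log T)/d$ and
$$\mathcal B_T=\{N_i(T)\le n_T,\ L_{N_i(T)}\le(1-\delta)\log T\}.$$
Under $\mathbb P'$, arm $i$ is the only optimal arm. A change of measure and Markov's inequality give, for large $T$,
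$$\mathbb P(\mathcal B_T)\le T^{1-\delta}\,\mathbb P'(\mathcal B_T)\le T^{1-\delta}\,\frac{C\log^3T}{T-n_T}.$$
By the Borel–Cantelli lemma, almost surely only finitely many of the events $\mathcal B_{2^k}$ occur.

By the strong law, almost surely $\max_{n\le n_T}L_n\le(1-\delta)\log T$ for all large $T$. Hence $N_i(2^k)>n_{2^k}$ for all large $k$. Since $N_i$ is non-decreasing, $\liminf_TN_i(T)/\log T\ge(1-2\delta)/d$. Let $\delta\downarrow0$ and $d\downarrow\mathrm{KL}_{\inf}(P_i,m^*)$ along sequences. ∎

**Proof of Theorem 5.1.** Lemmas 2.1 and 5.2 show that $\mathrm{KL}_{\inf}(P_i,m^*)$ is finite and positive.

*Part 1.* Since $g(n)/\log n\to\infty$, Lemma B.5 gives $\sum_n\mathbb E[G_n]<\infty$. Lemma B.4 gives
$$\mathbb E[\text{Term A}]\le C+\sum_{n\ge1}\min\{1,CTe^{-rn}\}\le\frac{\log T}r+C.$$
Substituting both bounds into (5) proves the claim.

*Part 2.* Let $r'\in(0,r)$. By Lemma B.4, $\sum_n\mathbb P(\tau_n\le e^{r'n})<\infty$. So almost surely $\tau_n>e^{r'n}$ for all large $n$. Term A is then at most $(\log T)/r'$ plus a finite random constant. Term B is at most $\sum_nG_n$, which is almost surely finite. Letting $r'$ and $r$ increase to $\mathrm{KL}_{\inf}(P_i,m^*)$ along sequences gives the almost-sure upper bound.

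By part 1, Lemma B.6 applies and gives the matching almost-sure lower bound. The limit of the expectations follows from part 1 and Fatou's lemma. ∎

### B.5 The exact-bound rule

**Proof of Proposition 3.1.** For $g\equiv0$, Lemma B.5 gives
$$\mathbb E[\text{Term B}]\le\sum_{n\ge1}\min\{Cn^2,CTe^{-cn}\}=\mathcal O(\log^3T)$$
on every instance. Together with (5) and Lemma B.4, this shows that Lemma B.6 applies to the exact-bound rule.

Write $\beta=\beta_\kappa$. Since $\mathrm{KL}(\delta_y,Q)=-\log Q(\{y\})$, the definition of $\beta_\kappa$ and Lemma 2.1 give $\mathrm{KL}_{\inf}(P_2,m^*)=\log(1/\beta)$. Fix $\delta\in(0,1)$ and put $\ell=\lfloor(1-\delta)\log T/\log(1/\beta)\rfloor$. By Lemma B.6,
$$\mathbb E[\min\{N_2(T),\ell\}]=(1-o(1))\,\ell.\tag{9}$$

Let $J$ be the number of initial zeros in the rewards of arm $1$, so that $\mathbb P(J\ge n)=\beta^n$. Use a single weight stream for arm $1$ at each sample size $n$. Let $H_n$ be the number of draws in that stream before the first with $w_0\ge1-\beta$. Since $\mathbb P_w(w_0\ge1-\beta)=\beta^n$,
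$$\mathbb E[H_n]=\beta^{-n}-1,\qquad\mathbb E[H_n^2]\le2\beta^{-2n}.$$
The variables $H_n$ are independent of $J$.

Suppose arm $1$ has returned only zeros and $w_0<1-\beta$. Every completion then has an atom of mass greater than $\beta$ at $0$. So the only completion in $\mathcal H_\kappa$ is $\delta_0$, and the index of arm $1$ is $0$. The index of arm $2$ is always positive, so arm $2$ is pulled.

Put $S=\sum_{n\le\ell}\mathbf 1\{J\ge n\}H_n$. By round $T$, either all these waiting periods have ended or arm $1$ has at most $\ell$ pulls. Hence $N_2(T)\ge\min\{S,T-\ell\}$.

We have $\mathbb E[S]=\ell-\mathcal O(1)$. By Cauchy–Schwarz, $\mathbb E[S^2]\le2\ell\sum_{n\le\ell}\beta^{-n}=\mathcal O(\ell\,T^{1-\delta})$. Therefore
$$\mathbb E[\min\{S,T-\ell\}]\ge\mathbb E[S]-\frac{\mathbb E[S^2]}{T-\ell}=\ell-\mathcal O(1).$$
Also, $S\le\sum_{n\le J}H_n$, which is almost surely finite and does not depend on $T$. Dominated convergence gives $\mathbb E[\min\{S,\ell\}]=o(\ell)$.

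For $T\ge2\ell$,
$$N_2(T)\ge\min\{N_2(T),\ell\}+\min\{S,T-\ell\}-\min\{S,\ell\}.$$
Taking expectations and using (9) gives $\mathbb E[N_2(T)]\ge(2-o(1))\ell$. Let $\delta\downarrow0$. ∎

### B.6 The optimal constant

**Proof of Theorem 6.1.** *Part 1.* Degenerate laws with mean above $m$ have infinite divergence from $P$. The other alternatives are exactly the images of $\mathcal M_\kappa$ under the maps $z\mapsto\mu+sz$, with $\mu>m$ and $s>0$. It therefore suffices to prove that, for the law $P'$ of $(X-\mu)/s$,
$$\min_{Q\in\mathcal M_\kappa}\mathrm{KL}(P',Q)=\sup_{(a,b)\in\Lambda_\kappa}P'\log f_{a,b}.$$

If $Q\in\mathcal M_\kappa$, then $Qf_{a,b}\le1$. Applying (2) to truncations of $\log f_{a,b}$ gives the inequality "$\ge$".

For the converse, note that $\psi_\kappa\ge|z|^p/2-C$. So $\mathcal M_\kappa$ has bounded $p$-th moments. By uniform integrability and Fatou's lemma, it is weakly compact. The function $P'h+1-Qe^h$ is concave and norm-continuous in $h$, and affine and weakly continuous in $Q$. The minimax theorem of Sion (1958) therefore lets us exchange the minimum over the compact convex set $\mathcal M_\kappa$ with the supremum in (2). With $c_h=\max_{Q\in\mathcal M_\kappa}Qe^h$,
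$$\min_{Q\in\mathcal M_\kappa}\mathrm{KL}(P',Q)=\sup_h\,(P'h+1-c_h)\le\sup_hP'\log(e^h/c_h).$$
By Lemma B.3, each $e^h/c_h$ is bounded above by some $f_{a,b}$. This gives "$\le$".

*Part 2.* The function $m\mapsto\mathrm{KL}_{\inf}(P,m)$ is non-decreasing. By Lemma 2.1 it is at most $\log(1/\beta_\kappa)$.

Let $Q_k\in\mathcal H_\kappa$ satisfy $m(Q_k)\to\infty$. By Lemma B.2, every weak limit point $Q$ on $\overline{\mathbb R}$ has $Q(\mathbb R)\le\beta_\kappa$. Lower semicontinuity then gives $\liminf_k\mathrm{KL}(P,Q_k)\ge\log(1/\beta_\kappa)$. For degenerate $P$, equality follows from $\mathrm{KL}(\delta_y,Q)=-\log Q(\{y\})$.

*Part 3.* By affine invariance, assume $m(P)=0$ and $\sigma=1$. Let $\varphi_B$ be the identity function clipped to $[-B,B]$.

For the upper bound, fix a large $B$ and put $\varphi=\varphi_B-P\varphi_B$. Let $dQ_t=(1+t\varphi)\,dP$. Since the kurtosis of $P$ is strictly below $\kappa$, we have $Q_t\in\mathcal H_\kappa$ for small $t>0$. Also, $m(Q_t)=tP[z\varphi]$ and $\mathrm{KL}(P,Q_t)=t^2P[\varphi^2]/2+\mathcal O(t^3)$. Hence
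$$\limsup_{\Delta\downarrow0}\frac{\mathrm{KL}_{\inf}(P,\Delta)}{\Delta^2}\le\frac{P[\varphi^2]}{2(P[z\varphi])^2}.$$
The right side tends to $1/2$ as $B\to\infty$.

For the lower bound, let $\Delta\downarrow0$ along a sequence. Choose $Q_\Delta\in\mathcal H_\kappa$ with $m(Q_\Delta)>\Delta$ and $\mathrm{KL}(P,Q_\Delta)\le\mathrm{KL}_{\inf}(P,\Delta)+\Delta^3$. By the upper bound and Pinsker's inequality, $Q_\Delta\to P$ weakly. Lemma B.2 shows that the fourth moments of $Q_\Delta$ are bounded. In particular, $Q_\Delta[z^2]\to1$.

Now let $\varphi=\varphi_B$ with $B=\Delta^{-1/2}$. Since $|z-\varphi(z)|\le z^4/B^3$,
$$P\varphi=\mathcal O(\Delta^{3/2}),\qquad Q_\Delta\varphi\ge\Delta-\mathcal O(\Delta^{3/2}).$$
Apply (2) with $h=-\Delta\varphi$, for which $|h|\le\Delta^{1/2}$. A second-order expansion of $e^h$ gives
$$\mathrm{KL}(P,Q_\Delta)\ge\Delta\,(Q_\Delta\varphi-P\varphi)-(1+o(1))\frac{\Delta^2}2\,Q_\Delta[\varphi^2]\ge(1-o(1))\frac{\Delta^2}2.\qquad∎$$
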